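# On Primal-Dual Level Sets and the Intractability of Exact Conic Feasibility with One Integer Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible solutions of a conic problem and its dual whose duality gap is at most 1 form an explicitly described convex set. We show that such a level set can locate the value of an arithmetic computation, and we use this to prove lower bounds for exact mixed-integer conic feasibility. Over the exponential cone, feasibility with rational data and a *single* integer variable has no algorithm of elementary running time. It is hard for $k$-fold exponential time with only $O(k)$ variables and constraints, and so it lies outside NP and PSPACE already in a fixed dimension. No unproved hypothesis is used. Over the second-order cone, in growing dimension, one integer variable makes feasibility PP-hard. Both results hold for instances whose continuous relaxations are compact and strictly feasible. Both require that the constraints hold exactly and that the integer variable may be very large.

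**Key words.** conic optimization, duality, level sets, mixed-integer optimization, exponential cone

**AMS subject classifications.** 90C11, 90C25, 90C46, 90C60, 68Q17

## 1. Introduction and motivation

Let $C\ne\{0\}$ be a closed convex cone containing no line, and consider the dual pair

$$P:\ \min\{c^Tx \mid Ax=b,\ x\in C\},\qquad D:\ \sup\{b^Ty\mid A^Ty+s=c,\ s\in C^*\}.$$

Suppose that the optimal value $z^*$ of $P$ is finite. Write $P_\epsilon$ for the set of $\epsilon$-optimal solutions $x$, and $D_\delta$ for the set of $\delta$-optimal slacks $s$. Let $R_\epsilon$ be the largest norm in $P_\epsilon$, and let $r_\delta$ be the largest distance from a point of $D_\delta$ to the boundary of $C^*$. Freund [8, Theorem 3.2] proved that if $0<R_\epsilon<\infty$, then there is no duality gap and

$$\tau\min\{\epsilon,\delta\}\le R_\epsilon\, r_\delta\le\epsilon+\delta, \tag{1.1}$$

where $\tau>0$ depends only on the cone and the norm.

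Radii of this kind govern the running times of algorithms. In the separation oracle model they also give lower bounds [9]. We ask whether bad geometry causes real difficulty when an algorithm can read the data. For problems with an integer variable, two known facts frame the question.

*Property 1.* For linear constraints, the geometry can be ignored. Mixed-integer feasibility is in NP, and it is solvable in polynomial time when the number of integer variables is fixed (Lenstra [15]). Both statements survive the addition of one convex quadratic constraint [6, 7]. For convex semialgebraic constraints, polynomial time suffices when the total number of variables is fixed (Khachiyan and Porkolab [14]).

*Property 2.* For general convex constraints, one integer variable is harmless if the geometry is good. Its feasible values in the relaxation form an interval. The ellipsoid method approximates the endpoints in time polynomial in the input length, the number of digits requested, and $\log(R/r)$, where $R$ and $r$ are outer and inner radii [11].

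Conic problems can have enormous solutions [19], which makes Property 2 useless. Size alone, however, does not make a decision problem hard. Integer linear systems with the function $2^x$ can have solutions as large as towers of exponentials, yet their feasibility problem is in NP [5].

We show that Property 1 fails for two of the standard cones of conic optimization. For the second-order cone, one integer variable suffices to count the satisfying assignments of a circuit. For the exponential cone, it suffices to simulate any computation of elementary length. The latter statement, Theorem 3.1, is our main result.

To our knowledge, the previous lower bounds for these problems were NP-hardness with a growing number of integer variables, and the bounds inherited from continuous problems [4, 21]. Continuous second-order cone feasibility is not known to be NP-hard, and it lies in the counting hierarchy [18].

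The construction follows the principle behind (1.1): large dual variables force a narrow primal level set. It also draws on the following earlier work.

- Tarasov and Vyalyi [21] used semidefinite duality to compare the values of arithmetic circuits. Bodirsky, Loho, and Skomra [4] used it to define large constants.
- Reading a coefficient from the digits of a number goes back at least to Robinson [20]. Allender et al. [1] showed that digits of arithmetic circuits are #P-hard to compute. Apart from its regularity assertions, our Theorem 2.1 is essentially a combination of [1] and [21].
- Encoding computations by the parity of binomial coefficients is due to Jones and Matijasevič [13]. Mazzanti [17] expressed all elementary functions using exponentiation and nested integer division.

The main theorem needs two further steps. We confine a nonmonotone computation with exponentials and logarithms to a well-behaved convex set of proportional dimension. We also arrange the computation so that only one rounding occurs, at the very end.

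Section 2 treats the second-order cone, and section 3 the exponential cone and the level sets. Section 4 examines the role of the geometry and the limits of the results. The main proofs are in section 5.

**Notation.** Put $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The class $k$-EXPTIME consists of the languages decidable in time $\exp_k(p(L))$ for some polynomial $p$, where $L$ is the input length. A running time is *elementary* if it has such a bound for some $k$. Reductions are polynomial-time many-one reductions. For an affine function $\ell$, $\|\ell\|_1$ is the sum of the absolute values of its coefficients, including the constant term.

## 2. Integer variables in second-order cone optimization

Both of our cones have the form

$$K=\operatorname{cl}\{x\in\Re^3\mid x_2>0,\ x_2\,\varphi(x_1/x_2)\le x_3\}.$$

The choice $\varphi(t)=t^2$ gives the rotated second-order cone $K_{\rm quad}$, which is also the cone of $2\times2$ positive semidefinite matrices. The choice $\varphi(t)=e^t$ gives the exponential cone $K_{\exp}$. The usual formulas for their duals can be written as

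$$s\in K_{\rm quad}^*\iff(s_1,2s_2,2s_3)\in K_{\rm quad},\qquad s\in K_{\exp}^*\iff(s_1-s_2,-s_1,s_3)\in K_{\exp}. \tag{2.1}$$

A *system over $K$* is a finite list of linear equations, linear inequalities, and constraints $G(v)\in K$ with $G$ affine, in real variables $v$. All data are rational, and $L$ denotes their bit length. One variable $\xi$ is distinguished, and $I$ denotes the interval of its values over all real solutions. We study the problem

$$MI(K):\qquad\text{does } I \text{ contain an integer?}$$

A system is *regular* if its real solution set is compact and some solution satisfies all inequalities and cone constraints strictly. A regular system is *$\gamma$-separated* if both endpoints of $I$ are at distance at least $\gamma$ from the integers. For separated systems the answer does not depend on a tie at the boundary.

**Theorem 2.1.** *$MI(K_{\rm quad})$ is PP-hard, even for regular, $2^{-L}$-separated systems.*

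In particular the problem is both NP-hard and coNP-hard. By Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ [22], it lies outside the polynomial hierarchy unless that hierarchy collapses.

With more integer variables, we obtain a stronger bound for identifying an optimal solution.

**Theorem 2.2.** *Consider minimizing a linear function over a system over $K_{\rm quad}$ in which all variables must be integers. Deciding whether a specified variable equals 1 at the optimum is PSPACE-hard, even when the optimal solution exists and is unique.*

## 3. The exponential cone and level sets that compute

**Theorem 3.1.** *There is an absolute constant $\kappa$ such that, for every $k\ge1$, every language in $k$-EXPTIME reduces to $MI(K_{\exp})$. The systems produced are regular and $\frac18$-separated, and they have at most $\kappa k$ variables and constraints.*

The time hierarchy theorem gives $k\text{-EXPTIME}\ne(k+1)\text{-EXPTIME}$, and hence the following.

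**Corollary 3.2.** *No algorithm solves $MI(K_{\exp})$ in elementary time, even on regular, $\frac18$-separated systems. With at most $2\kappa$ variables and constraints, $MI(K_{\exp})$ is outside EXPTIME, and therefore outside P, NP, and PSPACE.*

Thus each of the three conclusions in Property 1 is false for the exponential cone: membership in NP, tractability with a fixed number of integer variables, and tractability in fixed dimension.

Theorems 2.1 and 3.1 both rest on a result about the primal-dual level set

$$W:=\{(x,y,s)\mid Ax=b,\ x\in C,\ A^Ty+s=c,\ s\in C^*,\ c^Tx-b^Ty\le1\}.$$

Unlike $P_1$, this set is described without reference to $z^*$. If $C$ is a power of $K$ and the data are rational, then by (2.1) its description is a system over $K$.

**Definition 3.3.** *A program of length $N\ge1$ over $K$ is a sequence of assignments*

$$w_i:=\psi_i\big(\ell_i(w_1,\dots,w_{i-1})\big),\qquad i=1,\dots,N,$$

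*together with an output $\ell_0(w_1,\dots,w_N)$, where the $\ell_i$ are rational affine functions. Each $\psi_i$ is $\varphi$, except that over $K_{\exp}$ we also allow $\psi_i=-\ln$, provided that its argument evaluates to at least 1. The value of the program is the value of its output.*

Programs can multiply with $O(1)$ assignments. Over $K_{\rm quad}$, use $4uv=(u+v)^2-(u-v)^2$. Over $K_{\exp}$, write each factor as a difference of two numbers that are at least 1:

$$u=(u+1+e^{-u})-(1+e^{-u}).$$

Then form the four resulting products by adding logarithms. A program over $K_{\exp}$ can therefore also compute $u^v=e^{v\ln u}$, for $u\ge1$ and any real $v$, with $O(1)$ assignments.

**Theorem 3.4.** *Let $K$ be $K_{\rm quad}$ or $K_{\exp}$. Given a program of length $N$ over $K$ with value $\alpha$, and a rational $\gamma\in(0,1)$, one can construct in polynomial time rational data $(A,b,c)$ for the cone $C=K^{4N+2}$, and a rational affine function $g$, such that the system describing $W$ is regular and*

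$$|g(x)-\alpha|\le\gamma\qquad\text{for all }(x,y,s)\in W.$$

The construction never evaluates the program, and $\alpha$ may be far too large to write down.

## 4. On the role of the geometry

**4.1. A power of $\log(R/r)$ is needed.** For a regular system, let $R$ be the largest Euclidean norm of a real solution, or 2 if that is larger. Let $r$ be the largest $\rho\le1$ for which some solution has slack at least $\rho$ in each inequality and satisfies $G(v)-\rho(0,1,2)\in K$ in each cone constraint.

By Property 2, a $2^{-L}$-separated system can be decided in time polynomial in $L$ and $\log(R/r)$, given these radii. Under the exponential time hypothesis (ETH), only the exponent can be improved.

**Remark 4.1.** *Assuming ETH, there is $\eta>0$ such that no algorithm decides regular, $2^{-L}$-separated systems over $K_{\rm quad}$ in time $L^{O(1)}(\log(R/r))^{\eta}$.*

*Proof.* By [12], ETH gives $\eta_0>0$ such that 3-SAT instances with at most $n$ variables and clauses cannot be decided in time $n^{O(1)}2^{\eta_0n}$. The proof of Theorem 2.1 turns such an instance into a system with $O(n)$ variables and $L=n^{O(1)}$.

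Suppose that a subset of $\Re$ is defined by an existential formula with $d$ variables and quadratic polynomials with $O(L)$-bit integer coefficients. Then each nonzero boundary point $t$ satisfies $\big|\log|t|\big|\le L2^{O(d)}$, by quantifier elimination [2, Theorem 14.16] and Cauchy's root bound. Hence $\log(R/r)\le2^{O(n)}$ for our systems, and a small enough $\eta$ gives a contradiction. ∎

**4.2. Exact feasibility is essential.** Suppose that a real solution $v$ has $|\xi|\ge1/\eta$. Put $\theta=\lceil|\xi|\rceil/|\xi|\in[1,1+\eta]$. Then $\theta v$ has an integer $\xi$-coordinate, and it solves the system whose constant terms are multiplied by $\theta$.

So a small relative perturbation of the data makes the integrality of a large variable vacuous. Our results give no lower bound for solvers that accept such perturbations.

**4.3. Undecidability should not be expected.** Schanuel's conjecture implies that the first-order theory of the real exponential field is decidable [16]. Under that conjecture $MI(K_{\exp})$ is decidable as well. One tests whether $I$ is empty or unbounded. If it is neither, one searches for an integer bound on $I$ and tests each integer within the bound.

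## 5. Proofs of main results

### 5.1. The level set

*Proof of Theorem 3.4.* Let $\Gamma$ be the least integer that is at least $N$, $6/\gamma$, and $\|\ell_i\|_1$ for $0\le i\le N$. Append the following assignments to the program:

$$\begin{aligned}
u_{-2N-1}&:=\varphi(\Gamma),\\
u_j&:=\varphi(u_{j-1}) &&(-2N\le j\le0),\\
u_i&:=\varphi(u_{i-1}+w_i) &&(1\le i\le N).
\end{aligned} \tag{5.1}$$

The extended program has $4N+2$ assignments. Write its variables as $t=(w,u)$ and its assignments as $t_j:=f_j(t)$. Each $f_j=\psi_j\circ\ell_j$ is convex and depends only on earlier variables. Bars denote the values obtained by running the program.

Associate with each assignment the block

$$x^j=\begin{cases}(\ell_j(t),\,1,\,t_j)&\text{if }\psi_j=\varphi,\\ (-t_j,\,1,\,\ell_j(t))&\text{if }\psi_j=-\ln.\end{cases}$$

Then $x^j\in K$ if and only if $t_j\ge f_j(t)$, where $-\ln$ is $+\infty$ on nonpositive arguments.

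One coordinate of each block determines $t_j$. Let $Ax=b$ express the other two coordinates of each block in terms of these. Each equation contains a coordinate that occurs in no other equation, so $A$ has full row rank. Set $c^Tx=u_N$ and $g(x)=\ell_0(w)$. The problem $P$ is thus

$$\min\{u_N\mid t_j\ge f_j(t)\text{ for all }j\}.$$

Its data can be written down in polynomial time. We analyze it in four steps.

*(i) The appended assignments have large derivatives.* Put $\beta_0=\Gamma$ and $\beta_i=\varphi(\varphi(\beta_{i-1}))$. For both cones, $\varphi(a)\ge a^2$ and $\varphi'(a)\ge a$ when $a\ge0$. Moreover, if $a\ge2$, then $|\psi_i|$ and $|\psi_i'|$ are at most $\varphi(a)$ at every permitted argument of absolute value at most $a$. Induction on $i\le N$ therefore gives

$$|\ell_i(\bar w)|\le\Gamma\beta_{i-1}\le\varphi(\beta_{i-1}),\qquad |\bar w_i|\le\beta_i,\qquad|\psi_i'(\ell_i(\bar w))|\le\beta_i.$$

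Let $J$ be the Jacobian of $f$ at $\bar t$. It is strictly lower triangular. With $B:=\beta_N^3$, its part belonging to the original program satisfies

$$\sum_{i,j\le N}|J_{ij}|\le N\Gamma\beta_N\le B. \tag{5.2}$$

Next, $\bar u_0=\beta_{N+1}\ge\beta_N^4\ge\Gamma B$. If $\bar u_{i-1}\ge\Gamma B$, then $\bar u_{i-1}+\bar w_i\ge\Gamma B/2$, and so $\bar u_i\ge\Gamma B$. Consequently

$$\mu_i:=\varphi'(\bar u_{i-1}+\bar w_i)\ge\Gamma B/2\ge3B,\qquad i=1,\dots,N. \tag{5.3}$$

Put $\omega_i=\mu_i\mu_{i+1}\cdots\mu_N$ and $\omega_{N+1}=1$.

*(ii) The multipliers are positive.* For feasible $t$, define $\sigma=(\mathrm{Id}-J)(t-\bar t)$. Convexity of the $f_j$ gives $\sigma\ge0$. Define $\lambda$ by requiring $(\mathrm{Id}-J)^T\lambda$ to be the last unit vector. Then

$$\lambda^T\sigma=u_N-\bar u_N. \tag{5.4}$$

We find $\lambda$ by back substitution. For $0\le i\le N$, the multiplier of $u_i$ is $\omega_{i+1}$. For $j<0$, the multiplier of $u_j$ is $\omega_1$ times a product of positive derivatives of $\varphi$. The multiplier of $w_i$ is

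$$\lambda_i=\omega_i+\sum_{i<j\le N}J_{ji}\lambda_j.$$

Suppose that $\omega_j/2\le\lambda_j\le3\omega_j/2$ for $i<j\le N$. By (5.2) and (5.3), the sum has absolute value at most $\frac32B\omega_{i+1}\le\omega_i/2$. Backward induction gives

$$\omega_i/2\le\lambda_i\le3\omega_i/2,\qquad i=1,\dots,N.$$

Hence $\lambda>0$, and (5.4) shows that $z^*=\bar u_N$.

*(iii) The level set $P_1$ is narrow.* On $P_1$ we have $\sigma\ge0$ and $\lambda^T\sigma\le1$. So $\sigma$ is bounded there, and hence $P_1$ is bounded. In particular $\sigma_i\le2/\omega_i$ for $i\le N$.

The errors $\Delta_i=w_i-\bar w_i$ satisfy $\Delta_i=\sigma_i+\sum_{j<i}J_{ij}\Delta_j$. We claim that $|\Delta_i|\le3/\omega_i$. This is clear for $i=1$. For $i>1$, induction together with (5.2) and (5.3) gives

$$|\Delta_i|\le\frac2{\omega_i}+\frac{3B}{\omega_{i-1}}\le\frac3{\omega_i}.$$

Therefore, on $P_1$,

$$|g(x)-\alpha|\le\frac{3\Gamma}{\mu_N}\le\frac6B\le\gamma.$$

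If $(x,y,s)\in W$, then $x\in P_1$ by weak duality. This proves the estimate in the theorem.

*(iv) The system describing $W$ is regular.* Run the extended program while adding a small positive number to the result of each assignment. By continuity, this yields a feasible $x^\circ\in\operatorname{int}C$ with $c^Tx^\circ<z^*+\frac12$.

The set $P_1$ is bounded, and its points are nonzero because $x^j_2=1$. Thus (1.1) applies. There is no duality gap, and $D_{1/2}$ contains a point of $\operatorname{int}C^*$. Together with $x^\circ$, that point gives a strictly feasible solution with gap less than 1.

Finally, on $W$ we have $b^Ty\ge z^*-1$, and so

$$(x^\circ)^Ts=c^Tx^\circ-b^Ty\le\tfrac32.$$

Since $x^\circ\in\operatorname{int}C$, this bounds $s$. Since $A$ has full row rank, it also bounds $y$. Thus the closed set $W$ is compact. ∎

### 5.2. Counting with one rounding

Consider $U$ linear equations with integer coefficients in $V\ge1$ unknowns:

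$$\rho_j(\zeta):=\sum_{i=1}^Va_{ji}\zeta_i-d_j=0,\qquad j=1,\dots,U.$$

Let $E\ge1$ and $H\ge2$ be integers such that $|\rho_j(\zeta)|<H$ for all $j$ and all $\zeta\in\{0,\dots,E\}^V$. Define

$$X=2^{VE+4},\qquad X_j=X^{H^j},\qquad \Phi=\prod_jX_j^{-d_j}\ \prod_i\Big(1+\prod_jX_j^{a_{ji}}\Big)^{E}. \tag{5.5}$$

**Lemma 5.1.** *Let $\nu$ be the sum of $\prod_i\binom E{\zeta_i}$ over all solutions $\zeta\in\{0,\dots,E\}^V$. Then $\nu\le X/16$, and*

$$\Phi=qX+\nu+\theta$$

*for some integer $q$ and some $\theta\in[0,\frac1{16}]$.*

*Proof.* The binomial theorem gives

$$\Phi=\sum_{\zeta\in\{0,\dots,E\}^V}\ \prod_i\binom E{\zeta_i}\,X^{\sum_jH^j\rho_j(\zeta)}.$$

An exponent vanishes only if all $\rho_j(\zeta)$ vanish, since otherwise the first nonzero $\rho_j(\zeta)$ would be divisible by $H$. The coefficients sum to $2^{VE}=X/16$. So the terms with negative exponents contribute at most $1/16$. Those with positive exponents contribute a multiple of $X$. ∎

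*Proof of Theorem 2.1.* It is PP-hard to decide whether a Boolean circuit with $n$ inputs and gates has at least $m\ge1$ satisfying assignments [10].

Introduce a 0/1 unknown for each input and each gate. Express negation by $\zeta+\zeta'=1$. Express the conjunction $\zeta''=\zeta\wedge\zeta'$ by

$$\zeta+\zeta'=2\zeta''+\zeta''', \tag{5.6}$$

where $\zeta'''$ is a new unknown, and require the output to equal 1. The 0/1 solutions correspond bijectively to the satisfying assignments.

Apply Lemma 5.1 with $E=1$ and $H=4$, so that $\nu$ is their number. We may assume that $m\le2^V=X/16$.

The constants $X$ and $1/X$ have $O(n)$ bits. Each $X_j^{\pm1}$ is obtained from its predecessor by two squarings. The equations have $O(n)$ nonzero coefficients, all of absolute value at most 2. Hence

$$\alpha:=\Phi/X=q+(\nu+\theta)/X$$

is the value of a program of length $O(n)$ over $K_{\rm quad}$.

Apply Theorem 3.4 with $\gamma=1/(8X)$, and add to $W$ the constraints

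$$g(x)-\tfrac12\le\xi\le g(x)-(m-\tfrac12)/X.$$

The resulting system is regular and has $O(n)$ variables. The left endpoint of $I$ lies in $[q-\frac34,q-\frac14]$. The right endpoint is

$$q+(\nu-m+\tfrac12+\theta')/X\qquad\text{with }|\theta'|\le\tfrac3{16}.$$

This is within $\frac14$ of $q$. It is at least $q+\frac1{4X}$ if $\nu\ge m$, and at most $q-\frac1{4X}$ otherwise. Thus $I$ contains an integer exactly when $\nu\ge m$. The system is $\frac1{4X}$-separated, and $2^{-L}\le\frac1{4X}$ because $2X$ is a denominator in the data. ∎

### 5.3. Long computations

We use the standard description of a Turing machine as a cellular automaton. A *row* is a map $a:\mathbb Z\to\{0,1\}^d$.

**Lemma 5.2.** *There are an integer $d$ and a map $F:(\{0,1\}^d)^3\to\{0,1\}^d$ with $F(0,0,0)=0$ and the following property. Let $k\ge1$, and fix a language in $k$-EXPTIME. From any word one can compute in polynomial time a row $a^0$ supported in $[0,n)$, and an integer $m$ with $T:=\exp_k(m)\ge n+4$, such that the rows*

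$$a^{t+1}_j=F(a^t_j,a^t_{j-1},a^t_{j-2})$$

*satisfy $a^T=0$ if the word is in the language, and $a^t\neq0$ for all $t$ otherwise.*

*Proof.* Fix a universal one-tape machine that erases its tape and halts if the simulated machine accepts, and that runs forever otherwise. Let each cell record its tape symbol and, if the head is present, the state. Encode a blank cell without the head by 0, and let the head disappear upon halting.

A cell's next content depends on that cell and its two neighbors. Shifting the picture one place to the right at each step gives the stated rule. The overhead of simulation and erasure is polynomial, and is absorbed by taking $m$ to be a sufficiently large polynomial in the length of the word. ∎

*Proof of Theorem 3.1.* Take $a^0$, $n$, $m$, and $T$ from Lemma 5.2, and put

$$S=4T,\qquad Q=S(T+2),\qquad E=(4^Q-1)/3.$$

*(i) Writing the rows consecutively.* Define $h_p=0$ for $p<0$, and

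$$h_p=a^0_p+F(h_{p-S},h_{p-S-1},h_{p-S-2})\qquad\text{for }p\ge0. \tag{5.7}$$

The first term vanishes for $p\ge S$ and the second for $p<S$. Hence $h_p\in\{0,1\}^d$.

For $t\le T+2$, the row $a^t$ is supported in $[0,n+2t)\subseteq[0,S-2)$. Consecutive rows therefore do not interfere, and induction on $t$ gives

$$h_{tS+j}=a^t_j\qquad(0\le j<S,\ 0\le t\le T+2).$$

If the word is in the language, rows $T$ and $T+1$ vanish, and (5.7) then shows that $h_p=0$ for all $p\ge ST$. If it is not, row $T+2$ is nonzero, so $h_p\ne0$ for some $p\ge Q$.

*(ii) A fixed number of linear equations.* Call a nonnegative integer *admissible* if it has at most $Q$ digits in base 4, each equal to 0 or 1.

For admissible unknowns, neither side of (5.6) produces a carry. That equation therefore says that $\zeta''$ is the digitwise conjunction of $\zeta$ and $\zeta'$, and that $\zeta'''$ is their digitwise sum modulo 2.

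Since $F(0,0,0)=0$, each coordinate of $F$ is a polynomial over the field with two elements without constant term. So $F$ is computed by a fixed network of these two operations.

Introduce the following unknowns and equations.

1. Unknowns $G_1,\dots,G_d$.
2. Unknowns $G_{r,j}$ with $G_{r,j}=4^{S+j}G_r$, for $1\le r\le d$ and $j=0,1,2$.
3. One equation (5.6), with two new unknowns, for each operation of the network. Its inputs are the $G_{r,j}$. Let $F_r$ denote the unknown at its $r$th output.
4. The equations $G_r=F_r+\sum_{p<n}(a^0_p)_r4^p$, for $1\le r\le d$.

The numbers $U$ of equations and $V$ of unknowns are absolute constants.

For admissible unknowns, the equations in item 4 also hold digit by digit. The whole system then says that the digits of $(G_1,\dots,G_d)$ satisfy (5.7) for every $p\ge0$. An admissible solution must therefore have $G_r=\sum_p(h_p)_r4^p$, and this determines all the other unknowns.

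If the word is in the language, these values are admissible, because $ST+S+2\le Q$. They form a solution. If the word is not in the language, step (i) shows that no admissible solution exists.

*(iii) Detecting the solution by parity.* By Lucas's theorem, $\binom E\zeta$ is odd exactly when each binary digit of $\zeta$ is at most the corresponding digit of $E$. Since $E=\sum_{p<Q}4^p$, this happens exactly when $\zeta$ is admissible.

On $\{0,\dots,E\}^V$, all residuals of our equations have absolute value less than $H:=4^{2Q}$. Lemma 5.1 therefore applies. By step (ii), $\nu$ is odd if and only if the word is in the language.

Put $\alpha=(\Phi+1)/2$. Since $X$ is even,

$$\alpha\in\begin{cases}\mathbb Z+[0,\frac1{32}]&\text{if the word is in the language,}\\[2pt] \mathbb Z+\frac12+[0,\frac1{32}]&\text{otherwise.}\end{cases} \tag{5.8}$$

*(iv) The conic system.* The number $T$ is obtained from $m$ by $k$ exponentiations. The numbers $S,Q,E,H$, the coefficients $4^{S+j}$, and finally (5.5) require $O(1)$ further additions, multiplications, and powers. Every power has base at least 1.

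Thus $\alpha$ is the value of a program of length $O(k)$ over $K_{\exp}$. The word enters this program only through $m$ and the $d$ integers $\sum_{p<n}(a^0_p)_r4^p$. These have polynomial bit length, so the program can be written down in polynomial time.

Apply Theorem 3.4 with $\gamma=1/32$, and add to $W$ the constraints

$$g(x)-\tfrac14\le\xi\le g(x)+\tfrac14.$$

The resulting system is regular and has $O(k)$ variables and constraints. The endpoints of $I$ are within $1/32$ of $\alpha\pm\frac14$. By (5.8), they are at distance at least $3/16$ from the integers, and $I$ contains an integer exactly when the word is in the language. ∎

### 5.4. Many integer variables

The first half of the next proof is a version of the simulation of PSPACE by multiplication and division, due to Bertoni, Mauri, and Sabadini [3].

*Proof of Theorem 2.2.* Consider sequences of assignments

$$w_i:=\lceil\ell_i(w)^2/\ell_i'(w)\rceil, \tag{5.9}$$

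where $\ell_i$ and $\ell_i'$ are rational affine functions of earlier variables and $\ell_i'$ evaluates to at least 1. Such sequences can multiply integers. They can also divide with remainder, since for integers $a\ge0$ and $b\ge1$,

$$\lfloor a/b\rfloor=\Big\lceil\frac{(a+1)^2}{(a+1)b}\Big\rceil-1.$$

*(i) These sequences evaluate quantified Boolean formulas.* Let the formula be in prenex form with $n\ge1$ variables, and put $\Lambda=2^n$. Store a 0/1 vector $a$ of length at most $\Lambda$ as the integer $a(X)=\sum_ja_jX^j$.

The all-ones vector of length $2^l$ is stored as $\prod_{j<l}(1+X^{2^j})$. The truth table of a variable is obtained by deleting the 1 from the corresponding factor. Negation is subtraction from the all-ones vector.

To form a conjunction, suppose that $X=Z^{4\Lambda}$ and $Z=Y^\Lambda$, where $Y\ge2$. For stored vectors $a$ and $b$, we have

$$a(Y')=a(X)\bmod(X-Y')\qquad\text{for }Y'\in\{Y,YZ\},$$

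$$b^*:=\sum_jb_jZ^{\Lambda-1-j}=Z^{\Lambda-1}b(X)\bmod(XZ-1).$$

In each case the two sides are congruent and the left side is smaller than the modulus. Now

$$a(YZ)\,b^*=\sum_{i,j}a_ib_jY^iZ^{\Lambda-1+i-j}.$$

The coefficient of each power of $Z$ is less than $Y^\Lambda=Z$. So the digit at position $\Lambda-1$ in base $Z$ is $\sum_ia_ib_iY^i$.

One round thus converts all stored vectors from base $X$ to base $Y$ and computes one conjunction. A quantifier is eliminated by splitting a table into halves by division, and taking their conjunction or disjunction.

If $s$ rounds are needed, use the bases $2^{(4\Lambda^2)^j}$ for $j=s,s-1,\dots,0$. They are obtained by $s(2n+2)$ squarings. This gives a sequence (5.9) of polynomial length $N$ whose last value $\bar w_N\in\{0,1\}$ is the truth value of the formula.

*(ii) Optimization enforces the assignments.* Impose $(\ell_i(w),\ell_i'(w),w_i)\in K_{\rm quad}$ for each $i$. Append (5.1), with $\varphi(t)=t^2$ and with each assignment relaxed to an inequality $\ge$. Here $\Gamma\ge2$ is an integer bounding all $\|\ell_i\|_1$. Minimize $u_N$ over integer points.

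The evaluation $(\bar w,\bar u)$ is feasible. As in the proof of Theorem 3.4, $0\le\bar w_i\le\beta_i\le\bar u_0$. Every feasible point has $w\ge0$.

If $w=\bar w$, then $u\ge\bar u$, and $u_N=\bar u_N$ forces $u=\bar u$.

Otherwise let $i$ be the first index with $w_i\ne\bar w_i$. Then $w_i\ge\bar w_i+1$ and $u_{i-1}\ge\bar u_{i-1}$. Writing $p_j=u_{j-1}+w_j$, we get $p_i\ge\bar p_i+1$. This inequality propagates, since for $i\le j<N$,

$$p_{j+1}\ge p_j^2\ge\bar u_j+2\bar p_j+1\ge\bar u_j+\bar w_{j+1}+1=\bar p_{j+1}+1.$$

Hence $u_N\ge p_N^2>\bar u_N$. The evaluation is therefore the unique optimal solution, and it has $w_N=1$ exactly when the formula is true. ∎
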